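# On selection of conditional auto-regressions for lattice data at arbitrary unit roots

Claude

*Autonomous unpublished manuscript*

**Summary.** Existing theory for selecting the covariates and the neighbourhood of a spatial linear model keeps the auto-regressive coefficients away from the boundary of their parameter space, although strong dependence places them at or near it. We remove this restriction for Gaussian conditional auto-regressions of bounded range, in any dimension, on regions that contain a cube comparable with their diameter. The true coefficients need only define a valid model on every lattice, so unit roots of any order, at points or along curves and surfaces, are allowed. With a fixed number of candidate covariates, the log-likelihood ratio is bounded above by minus the Bhattacharyya distance, up to a term whose tail bound is free of the sample size, the design and the true parameter. Hence maximum likelihood attains the rate given by the Fisher information. Penalized likelihood selects the true model whenever the penalty diverges and the distance to rival models diverges faster, and no method can dispense with divergence of that distance. Two examples on the square grid mark the limits of the theory. Just outside the permitted coefficients every penalty can fail, and at a permitted unit root the adaptive lasso fails under the tuning that gives its usual oracle property.

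*Keywords*: Bayesian information criterion; Conditional auto-regressive model; Intrinsic auto-regression; Likelihood ratio; Model selection; Spatial unit root

## 1. Introduction

A spatial linear model for lattice data combines a regression with an auto-regression on neighbouring sites, and the analyst must choose both the covariates and the neighbourhood. Zhu *et al.* (2010) proposed to make the two choices together by penalized maximum likelihood, with tuning by the Bayesian information criterion BIC. Their theory, in the tradition of Mardia and Marshall (1984), applies when the information grows in proportion to the number $n$ of sites.

Many applications lie outside that regime. A planar conditional auto-regressive (CAR) model has appreciable correlations only when its coefficients are very near the boundary of the parameter space (Besag and Kooperberg, 1995), and intrinsic auto-regressions lie on the boundary (Künsch, 1987). Zhu *et al.* (2010) suggested treating geostatistical data by discretization, which also drives the coefficients to the boundary as the grid is refined (Lindgren *et al.*, 2011). The covariance matrix then has an unbounded condition number, and different combinations of the coefficients are estimable at different rates.

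For time series, order selection with unit roots is well understood (Paulsen, 1984; Tsay, 1984; Pötscher, 1989; Nielsen, 2006). The arguments use the ordering of time and the fact that there are finitely many roots. On a lattice there is no such ordering, and the roots can fill curves or surfaces with singular points. Limit laws are available for particular unilateral models of low order (Bhattacharyya *et al.*, 1997; Baran *et al.*, 2007; Baran and Pap, 2012). On selection, Guyon and Yao (1999) treated regular models, Verzelen (2010) obtained finite sample results on a torus with a penalty involving the largest eigenvalue of the covariance matrix, and Chang *et al.* (2014) studied covariate selection in geostatistical models. We know of no consistency result for BIC that covers the unit roots of a general multilateral auto-regression. A covering argument in the manner of Barron and Cover (1991) needs few conditions, but it loses the logarithm of the condition number. Here that is a multiple of $\log n$, which is the size of the BIC penalty itself.

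We show that, for CAR models of bounded range, no such loss occurs. The main result is a finite sample bound on the likelihood ratio that holds for every design and for all coefficients that are valid on every lattice. No classification of the unit roots is needed. The reason is that two such models cannot differ greatly in only a few directions. A direction in which they differ can be localized to a small cube and then translated to give many others.

Sections 2 and 3 describe the model and the criterion, and Section 4 gives the main results. Section 5 shows that the restriction on the coefficients cannot simply be dropped, and that the guarantee does not carry over to the adaptive lasso. Section 6 lists what remains open, including the truncated simultaneous auto-regression of Zhu *et al.* (2010). Proofs are in the appendices.

## 2. Spatial linear model

### 2.1. Model specification

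Let $D\subset\mathbb Z^d$ have $n$ sites. Suppose that $D$ lies in a cube of side $L$ and contains a cube of side $m$, where a cube of side $m$ has $m^d$ sites. Otherwise $D$ is arbitrary. The ratio $L/m$ is bounded, for example, when $D$ consists of the lattice points in large dilations of a bounded set with non-empty interior.

Let $\mathcal N_1,\dots,\mathcal N_q$ be disjoint, non-empty, symmetric sets of non-zero lags $h$ with $|h|_\infty\le r$. Let $W_k$ have $(s,t)$th entry 1 if $s-t\in\mathcal N_k$ and 0 otherwise. For a fixed $n\times p$ design matrix $X$, the model is

$$y\sim N(X\beta,\Gamma),\qquad \Gamma^{-1}=\sigma^{-2}\Big(I-\sum_{k=1}^q\theta_kW_k\Big).\tag{1}$$

This is the CAR model of Zhu *et al.* (2010) with binary weights. Their $k$th-order neighbourhood consists of the $k$th-nearest sites, possibly divided by direction. Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and $r$, unless stated otherwise.

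### 2.2. Parameter space

Let $\mathcal F$ be the linear space of symbols

$$f(\omega)=\sum_{|h|_\infty\le r}a(h)\exp(\mathrm ih'\omega),\qquad a(h)=a(-h)\in\mathbb R,$$

and put $T_f=[a(s-t)]_{s,t\in D}$. In model (1), $\Gamma^{-1}=T_f$ with $f=\sigma^{-2}\{1-\sum_k\theta_k\sum_{h\in\mathcal N_k}\cos(h'\omega)\}$. Define

$$\mathcal F_D=\{f\in\mathcal F:T_f\text{ is positive definite}\},\qquad \mathcal F_+=\{f\in\mathcal F:f\ge0,\ f\not\equiv0\}.$$

The set $\mathcal F_+$ is the intersection of the sets $\mathcal F_D$ over all finite $D$. It therefore contains every parameter value that can be held fixed while the lattice expands to $\mathbb Z^d$.

A zero of $f$ is called a *unit root*. With only the first three orders on $\mathbb Z^2$, the set $\mathcal F_+$ contains $2-\cos\omega_1-\cos\omega_2$ and its square, which vanish at a point. It also contains $(1-\cos\omega_1)(1-\cos\omega_2)$, which vanishes on two crossing lines, and $(\cos\omega_1+\cos\omega_2-1)^2$, which vanishes on a closed curve.

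### 2.3. A common form

For a linear subspace $\mathcal S\subset\mathbb R^n$, let

$$\mathcal E(\mathcal S)=\{N(T_f^{-1}w,\,T_f^{-1}):f\in\mathcal F_D,\ w\in\mathcal S\}.$$

In model (1), $w=T_fX\beta$ is bilinear in $(f,\beta)$. A model with $j$ covariates is therefore contained in some $\mathcal E(\mathcal S)$ with

$$\dim\mathcal S\le(j+1)\dim\mathcal F.\tag{2}$$

The same form covers the conditional likelihood of a Markov field on $\mathbb Z^d$, given its values on the set $\partial$ of sites outside $D$ and within distance $r$ of it. In that case

$$w=T_fX\beta-V_f(y_\partial-X_\partial\beta),\qquad V_f=[a(s-t)]_{s\in D,\,t\in\partial},$$

and bound (2) still holds. This includes stationary and intrinsic CAR models. It also includes the stationary simultaneous auto-regressions of Whittle (1954), whose symbols are squared moduli of trigonometric polynomials. Theorem 1 and theorem 2, parts (a) and (b), apply to these models conditionally on any value of $y_\partial$.

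## 3. Model selection

A candidate model $M$ consists of a set $M_x$ of at most $p^*\le p$ covariates and a set of neighbourhood orders. Let $|M|$ be the total number of these terms. We also write $M$ for the corresponding set of laws. The symbol may be fitted over either $\mathcal F_D$ or $\mathcal F_+$.

Let $P_0$ be the true law, with symbol $f^0$, parameters $\beta^0$ and $\theta^0$ and covariance matrix $\Gamma_0$. Let $M_0$ consist of its non-zero terms, and assume that $M_0$ is a candidate. For a law $P$, define the log-likelihood ratio and the Bhattacharyya distance by

$$l(P)=\log\frac{\mathrm dP}{\mathrm dP_0}(y),\qquad H(P)=-\log\int(\mathrm dP\,\mathrm dP_0)^{1/2}.$$

For a penalty $\lambda\ge0$, let $\hat M$ minimize

$$-2\sup_{P\in M}l(P)+\lambda|M|.\tag{3}$$

The minimizer does not depend on the reference law $P_0$, and $\lambda=\log n$ gives BIC.

We call $P$ a *rival* if it belongs to a candidate that omits a term of $M_0$. The difficulty of selection is measured by

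$$\Delta=\inf\{H(P):P\text{ is a rival}\}.$$

## 4. Finite sample and asymptotic properties

### 4.1. The likelihood ratio

**Theorem 1.** Suppose that $P_0$ is Gaussian, with any mean and with precision matrix $T_{f^0}$ for some $f^0\in\mathcal F_+$. If $\dim\mathcal S\le k$ and $1\le k\le m^d/C$, then

$$E_0\exp\Big[\tfrac14\sup_{P\in\mathcal E(\mathcal S)}\{l(P)+H(P)\}\Big]\le(2kL/m)^{Ck}.\tag{4}$$

For bounded $k$ and $L/m$, the right-hand side does not depend on $n$, the design or $f^0$. Thus $l(P)\le-H(P)+O_p(1)$ simultaneously for all $P$, and the remainder has a uniformly exponential tail. The supremum covers all of $\mathcal F_D$, so the fitted symbol need not be non-negative.

Write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

**Corollary 1.** In model (1), let $p$ and $L/m$ be bounded and let $m$ be sufficiently large. If $f^0\in\mathcal F_+$, a maximum likelihood estimate exists almost surely in every candidate. In a candidate containing $M_0$, the quantities

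$$\|\Gamma_0^{1/2}\hat\Gamma^{-1}\Gamma_0^{1/2}-I\|_F^2,\qquad \|\Gamma_0^{-1/2}\hat\Gamma\,\Gamma_0^{-1/2}\|,\qquad(\hat\beta-\beta^0)'X'\Gamma_0^{-1}X(\hat\beta-\beta^0)$$

are $O_p(1)$, uniformly in $X$, $\beta^0$ and $f^0\in\mathcal F_+$.

The first quantity is twice the Fisher quadratic form for the coefficients of $f$, and the third is the Fisher quadratic form for $\beta$. Every linear combination of these parameters is therefore estimated at the rate given by its information, whatever that rate may be. In particular, $\hat\beta$ has the rate of generalized least squares with known covariance.

### 4.2. Selection

**Theorem 2.** Suppose that $f^0\in\mathcal F_+$ and $p^*+1\le m^d/C$, and put $\Pi=(p+2)L/m$.

(a) If $\Delta\ge\lambda(|M_0|+1)/2$, then

$$P_0(\hat M\ne M_0)\le\Pi^{C(p^*+1)}\exp(-\lambda/8).$$

(b) If there are rivals, every selection rule $\tilde M$ satisfies

$$P_0(\tilde M\ne M_0)+\sup_{P\text{ a rival}}P(\tilde M=M_0)\ge\tfrac12\exp(-2\Delta).$$

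(c) In model (1), let $\hat P$ be the maximum likelihood fit in $\hat M$. If $\lambda\ge C\log\Pi$, then

$$E_0\{H(\hat P)\}\le\lambda(|M_0|+1)/2.$$

Suppose that $p$ and $L/m$ are bounded. By part (a), criterion (3) is uniformly consistent whenever $\lambda\to\infty$ and $\Delta/\lambda\to\infty$. For BIC the error probability is $O(n^{-1/8})$ once $\Delta\ge\tfrac12(|M_0|+1)\log n$. By part (b), if $\Delta$ stays bounded, no rule can be consistent at the truth and also avoid $M_0$ at the rivals. Thus divergence of $\Delta$ is the exact requirement, along any sequence of designs and of parameters in $\mathcal F_+$.

Part (c) allows $p$ to exceed $n$. It gives the familiar risk bound of order $(|M_0|+1)\log(p+2)$, with no condition on the design or on the eigenvalues of $\Gamma_0$.

The distance $\Delta$ can be bounded in terms of the coefficients. Let

$$\delta_j^2=\min\{(\beta-\beta^0)'X'\Gamma_0^{-1}X(\beta-\beta^0):\beta_j=0\},$$

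so that $\delta_j$ is $|\beta_j^0|$ divided by its generalized least squares standard error.

**Proposition 1.** Consider model (1) with $m\ge2r+4$.

(a) If $f^0\in\mathcal F_D$, every law $P$ that omits order $k$ has $H(P)\ge c\,m^d(\theta_k^0)^2$.

(b) If $f^0\in\mathcal F_+$, every law $P$ with symbol in $\mathcal F_+$ that omits covariate $j$ has
$$1+H(P)\ge c\min\{m^d,\delta_j^{1/(r+1)}\},$$
where $c$ now depends also on $L/m$.

Consequently, for bounded $p$ and $L/m$, BIC fitted over $\mathcal F_+$ is consistent uniformly over $f^0\in\mathcal F_+$ and over designs, provided that the non-zero terms satisfy

$$n\min_k(\theta_k^0)^2/\log n\to\infty,\qquad \min_j\delta_j/(\log n)^{r+1}\to\infty.$$

## 5. Two examples

In both examples $D$ is the $m\times m$ grid, there are no covariates, $\sigma=1$, and the symbol is fitted over $\mathcal F_D$.

### 5.1. Coefficients that are valid only on the observed lattice

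Take as candidates all subsets of the first five orders, as in the simulations of Zhu *et al.* (2010). Their lags have squared lengths 1, 2, 4, 5 and 8.

**Theorem 3.** There is an absolute constant $\kappa$ with the following property. Let $m\to\infty$ through odd values, and let $\lambda=\lambda_n\ge0$ be any sequence of penalties. Suppose that the only non-zero coefficient is

$$\theta_2^0=\frac{1-\epsilon}{4\cos^2\{\pi/(m+1)\}},\qquad\epsilon=n^{-\kappa}\exp(-8\lambda_n).$$

Then $f^0\in\mathcal F_D$ and $\Delta\ge cn$, but $P_0(\hat M=M_0)\to0$.

This coefficient exceeds $1/4$, the largest value allowed by $\mathcal F_+$, by only $O(1/n)$. For BIC, the condition number in the example is polynomial in $n$. Hence $\mathcal F_+$ cannot be replaced by $\mathcal F_D$ in theorems 1 and 2, and a polynomial bound on the condition number is no substitute.

### 5.2. The adaptive lasso at a unit root

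Take three neighbourhoods: the west–east and north–south halves of the first order, and the second order. Let

$$\theta^0_{\leftrightarrow}=\theta^0_{\updownarrow}=0,\qquad\theta_2^0=\tfrac14,$$

so that $f^0=1-\cos\omega_1\cos\omega_2\in\mathcal F_+$. Let $\hat\theta$ be the maximum likelihood estimate in the full model. The adaptive lasso estimate $(\tilde\theta,\tilde\sigma^2)$ (Zou, 2006) maximizes

$$l-\tau_n\sum_k|\theta_k|/|\hat\theta_k|.$$

At a regular parameter value, the tuning conditions for the oracle property in theorem 1 of Zhu *et al.* (2010) become $\tau_n\to\infty$ and $\tau_n=o(n^{1/2})$.

**Theorem 4.** In this example, if $0\le\tau_n=o(n^{1/2})$, then

$$P_0(\tilde\theta_{\leftrightarrow}=\tilde\theta_{\updownarrow}=0)\to0\qquad\text{as }m\to\infty.$$

By theorem 2 and proposition 1, BIC is consistent at this same fixed parameter. The lasso fails because each of the two zero coefficients is estimated at rate $n^{-1/2}$ whereas their sum is estimated at rate $n^{-1}$. The weights reflect only the slower rate. Theorem 4 concerns weights that are computed once, and says nothing about repeated reweighting.

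## 6. Discussion

For Gaussian CAR models of bounded range on regions with bounded $L/m$, likelihood-based selection needs no restriction on the strength of dependence beyond validity of the model on every lattice. The proof uses translation invariance in place of mixing, and does not pass through a limiting distribution. We have not derived such distributions, and our constants are not intended for numerical use.

Several cases remain open. The simultaneous model of Zhu *et al.* (2010) has precision matrix proportional to $T_f^2$, which is not translation invariant near the edge of $D$. It is therefore not covered, although the conditional likelihood of its stationary counterpart is. The marginal likelihood of a stationary field and models with a nugget effect are also outside our results. Finally, criterion (3) requires a search over subsets, and it would be useful to know whether a reweighted lasso shares its uniform consistency.

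## Appendix A: Control of the relative precision

Let $T_0=T_{f^0}$, let $\mu_0$ be the mean of $P_0$ and put $z=T_0^{1/2}(y-\mu_0)$. Under $P_0$, $z$ is standard normal. Under $P=N(T_f^{-1}w,T_f^{-1})$, it has law $N(B^{-1}v,B^{-1})$, where

$$B=I+A=T_0^{-1/2}T_fT_0^{-1/2},\qquad v=T_0^{-1/2}(w-T_f\mu_0).$$

Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $B$, and put $\psi(\mu)=\frac12\log\cosh(\frac12\log\mu)$. Gaussian integration gives

$$H=\sum_i\psi(\mu_i)+\tfrac14v'B^{-1}(I+B)^{-1}v.\tag{5}$$

The function $\psi$ decreases on $(0,1]$ and increases on $[1,\infty)$. From $\log\cosh^2x\ge\tanh^2x$ and $\cosh x\ge\frac12\exp|x|$,

$$\psi(\mu)\ge\frac14\Big(\frac{\mu-1}{\mu+1}\Big)^2,\qquad\max(\mu,\mu^{-1})\le4\exp\{4\psi(\mu)\}.\tag{6}$$

With $\delta=B^{-1}v$, it follows that

$$\|A\|_F^2+|v|^2\le4(2+\|A\|)^2H,\qquad|\delta|^2\le4(1+\|B^{-1}\|)H.\tag{7}$$

For finitely supported real functions on $\mathbb Z^d$, write

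$$\langle u,u'\rangle_f=\sum_{s,t}a(s-t)u(s)u'(t).$$

This form is translation invariant, and it vanishes when the supports are more than $r$ apart in the maximum norm. If $f^0\in\mathcal F_+$, then

$$\|u\|_0^2=(2\pi)^{-d}\int f^0|\hat u|^2$$

defines a norm, with $\|u\|_0^2=\langle u,u\rangle_{f^0}$ for real $u$.

**Lemma 1.** Let $f,f^0\in\mathcal F_D$. Let $u\ne0$ be supported in a cube of side $j\le m-r$, and put $\mu=\langle u,u\rangle_f/\langle u,u\rangle_{f^0}$. Then $\mu>0$ and

$$H\ge\lfloor m/(j+r)\rfloor^d\,\psi(\mu).$$

*Proof.* The cube of side $m$ in $D$ holds $J=\lfloor m/(j+r)\rfloor^d$ translates of $u$ whose supports are more than $r$ apart. They are orthogonal for both forms, so the ratio of the forms equals $\mu$ throughout their span. In particular $\mu>0$. By the Courant–Fischer theorem, $B$ has at least $J$ eigenvalues that are at least $\mu$, and at least $J$ that are at most $\mu$. Now use equation (5). ∎

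The next lemma is a discrete form of an inequality of Hörmander (1955) for differential operators with constant coefficients. Write $\nabla\phi(t)=\phi(t)-\phi(t-1)$.

**Lemma 2.** Let $f^0\in\mathcal F_+$, and suppose that $u(s)=0$ unless $s_1$ lies in a given interval of $L$ integers. If $\phi:\mathbb Z\to\mathbb R$ satisfies $|\nabla^j\phi|\le Kb^{-j}$ for $0\le j\le r$, then

$$\|\phi(s_1)u\|_0\le K\{1+(L+r)/b\}^r\,\|u\|_0.$$

*Proof.* Take the Fourier transform in $s_2,\dots,s_d$ and fix those frequencies. It suffices to prove the bound for a complex sequence $u$ supported in $\{1,\dots,L\}$ and a non-negative trigonometric polynomial of degree at most $r$ in one variable.

By the Fejér–Riesz theorem, this polynomial is a non-negative multiple of $\prod_{i=1}^r|1-\zeta_i\exp(-\mathrm i\omega)|^2$ with all $|\zeta_i|\le1$. Thus $\|u\|_0$ is a fixed multiple of the Euclidean norm of $e=\prod_i(1-\zeta_iU)u$, where $Uu(t)=u(t-1)$. Repeated use of the identity

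$$(1-\zeta U)(\phi u)=\phi\,(1-\zeta U)u+(\nabla\phi)\,\zeta Uu$$

gives

$$\prod_i(1-\zeta_iU)(\phi u)=\sum_{J\subset\{1,\dots,r\}}(\nabla^{|J|}\phi)\prod_{i\in J}\zeta_iU\prod_{i\notin J}(1-\zeta_iU)\,u.$$

All these sequences are supported in $\{1,\dots,L+r\}$, so we may regard $U$ as the nilpotent shift on that set. The term indexed by $J$ is then

$$(\nabla^{|J|}\phi)\prod_{i\in J}\{\zeta_iU(1-\zeta_iU)^{-1}\}\,e.$$

Each factor in braces is a sum of fewer than $L+r$ contractions. The term therefore has norm at most $K\{(L+r)/b\}^{|J|}|e|$. Summing over $J$ proves the lemma. ∎

The following inequality is the main step. It is similar in spirit to the bounds of Payne *et al.* (1956), which prevent an isolated low eigenvalue of the Dirichlet Laplacian.

**Lemma 3.** If $f^0\in\mathcal F_+$, $f\in\mathcal F_D$ and $m\ge2r+4$, then

$$\|A\|\le C(L/m)^{d(2r+1)}(1+H)^{2r+1}\exp(CH/m^d).\tag{8}$$

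*Proof.* Assume that $A\ne0$ and put $g=f-f^0$. Choose $u$ supported in $D$ with $\|u\|_0=1$ and $|\langle u,u\rangle_g|=\|A\|$.

Fix a smooth function $\chi$ supported in $(-1,1)$ whose integer translates sum to 1. For an integer $b$ with $1\le b\le m/(2r+4)$, set

$$u_\alpha(s)=u(s)\prod_{i=1}^d\chi(s_i/b-\alpha_i),\qquad\alpha\in\mathbb Z^d.$$

Then $u=\sum_\alpha u_\alpha$. Applying lemma 2 in each coordinate gives $\|u_\alpha\|_0\le C(L/b)^{rd}$.

At most $C(L/b)^d$ pairs of non-zero pieces have supports within distance $r$ of each other, and only these pairs contribute to $\langle u,u\rangle_g$. One such pair, possibly with $\alpha=\alpha'$, therefore satisfies

$$|\langle u_\alpha,u_{\alpha'}\rangle_g|\ge c(b/L)^d\|A\|.$$

By polarization, one of the two functions $\tilde u=u_\alpha\pm u_{\alpha'}$ has $|\langle\tilde u,\tilde u\rangle_g|\ge c(b/L)^d\|A\|$. It is supported in a cube of side $4b+r\le m-r$. Its ratio $\mu=\langle\tilde u,\tilde u\rangle_f/\|\tilde u\|_0^2$ satisfies

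$$|\mu-1|\ge c(b/L)^{d(2r+1)}\|A\|.$$

Put $J=\lfloor m/(4b+2r)\rfloor^d$. Lemma 1 and inequality (6) give $|\mu-1|\le\max(1,\mu)\le4\exp(4H/J)$. Hence

$$\|A\|\le C(L/b)^{d(2r+1)}\exp(4H/J).$$

Finally take

$$b=\max\Big[1,\Big\lfloor\frac{m}{(2r+4)(1+H)^{1/d}}\Big\rfloor\Big].$$

Then $b\ge cm(1+H)^{-1/d}$ and $J\ge c\min(1+H,m^d)$, which proves inequality (8). ∎

## Appendix B: Proofs of theorem 1 and corollary 1

We use a union bound with Hellinger affinities, as in Le Cam (1973), Birgé (1983) and Zhang (2006). Each law is identified with its pair $(A,v)$, whose squared norm is taken to be $\|A\|_F^2+|v|^2$.

**Lemma 4.** Suppose that the pairs of a family $\mathcal E$ lie in a linear space of dimension $\nu\ge1$. Suppose also that throughout $\mathcal E$

$$\|A\|\le G(1+H)^\gamma\exp(H/N),$$

where $G\ge1$, $\gamma\ge0$ and $N\ge4\nu$. Then $Z=\sup_{\mathcal E}(l+H)$ satisfies

$$E_0\exp(Z/4)\le(2G\nu)^{C_\gamma\nu},$$

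where $C_\gamma$ depends only on $\gamma$.

*Proof.* Direct calculation gives

$$l=E_0l+\xi(A,v),\qquad\xi(A,v)=v'z-\tfrac12(z'Az-\operatorname{tr}A).$$

The random term $\xi$ is linear in $(A,v)$. Since $E_0\exp(l/2)=\exp(-H)$, Jensen's inequality shows that the non-random function $E_0l+H$ is at most 0.

For a pair of unit norm and $|t|\le\frac12$,

$$\log E_0\exp(t\xi)=\tfrac12\{t\operatorname{tr}A-\log\det(I+tA)\}+\tfrac12t^2v'(I+tA)^{-1}v\le t^2.$$

Hence $E_0\exp(|\xi|/2)\le3$. Choose an orthonormal basis $e_1,\dots,e_\nu$ of the linear space and put $Y=\nu^{-1}\sum_j|\xi(e_j)|$. By convexity, $E_0\exp(Y/2)\le3$.

Partition the space into coordinate cubes of side $1/\nu$. Within each cube, $\xi$ varies by at most $Y$. In each cube that meets $\mathcal E$, choose a representative in $\mathcal E$ at which $E_0l+H$ is within 1 of its supremum over that part of $\mathcal E$. These choices are non-random, and

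$$Z\le1+Y+\max_{\text{representatives}}(l+H).$$

Because $E_0\exp\{(l+H)/2\}=\exp(-H/2)$, the Cauchy–Schwarz inequality gives

$$E_0\exp(Z/4)\le3\Big\{\sum_{\text{representatives}}\exp(-H/2)\Big\}^{1/2}.$$

Let $t\ge1$ be an integer. By inequality (7) and the hypothesis, a representative with $t-1\le H<t$ has norm at most $R_t=6G(1+t)^{\gamma+1}\exp(t/N)$. The number of such representatives is at most

$$(2\nu R_t+2)^\nu\le(14G\nu)^\nu(1+t)^{(\gamma+1)\nu}\exp(t/4).$$

Multiply by $\exp\{-(t-1)/2\}$ and sum over $t$. The bound

$$(1+t)^x\exp(-t/8)\le\exp(1/8)(8x)^x,\qquad x=(\gamma+1)\nu,$$

completes the proof. ∎

*Proof of theorem 1.* The pairs of $\mathcal E(\mathcal S)$ lie in a linear space of dimension $\nu\le k+2\dim\mathcal F\le Ck$. By lemma 3, the hypothesis of lemma 4 holds with

$$G=C(L/m)^{d(2r+1)},\qquad\gamma=2r+1,\qquad N=cm^d.$$

The condition $1\le k\le m^d/C$, with $C$ sufficiently large, ensures that $m\ge2r+4$ and $N\ge4\nu$. Lemma 4 then gives inequality (4). ∎

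*Proof of corollary 1.* Let $Z$ be the supremum in inequality (4), with $\mathcal S$ chosen for the candidate. It is finite almost surely, and any law with $l\ge-x$ has $H\le Z+x$.

By expressions (5)–(7), the sets $\{H\le t\}$ are compact in the space of non-degenerate Gaussian laws. Each candidate in model (1) is closed in that space. The maximum of $l$ is therefore attained.

If the candidate contains $M_0$, then $l(\hat P)\ge0$, so $H(\hat P)\le Z=O_p(1)$ uniformly. Inequality (6) bounds $\|\hat B\|$ and $\|\hat B^{-1}\|$. Inequality (7) then bounds $\|\hat A\|_F$ and $\hat\delta=T_0^{1/2}X(\hat\beta-\beta^0)$. ∎

## Appendix C: Proofs of theorem 2 and proposition 1

*Proof of theorem 2.* For a covariate set $M_x$, let $Z(M_x)$ be the supremum of $l+H$ over all candidates that use this set. By bound (2) and theorem 1,

$$E_0\exp\{Z(M_x)/4\}\le\Pi^{C(|M_x|+1)}.\tag{9}$$

Since $P_0\in M_0$, the definition of $\hat M$ gives

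$$\sup_{P\in\hat M}l(P)\ge\lambda(|\hat M|-|M_0|)/2.\tag{10}$$

(a) Put $Z=\max Z(M_x)$. If $\hat M$ strictly contains $M_0$, inequality (10) gives $Z\ge\lambda/2$. If $\hat M$ omits a term of $M_0$, it gives $Z-\Delta\ge-\lambda|M_0|/2$, and again $Z\ge\lambda/2$. There are at most $(p+1)^{p^*}$ covariate sets. The result follows from inequality (9) and Markov's inequality.

(b) For each rival $P$, the Cauchy–Schwarz inequality gives

$$P_0(\tilde M\ne M_0)+P(\tilde M=M_0)\ge\int\min(\mathrm dP,\mathrm dP_0)\ge\tfrac12\exp\{-2H(P)\}.$$

Take the supremum over rivals.

(c) The fit $\hat P$ exists by the compactness argument in the proof of corollary 1. Put

$$Z^*=\max_{M_x}\{Z(M_x)-\lambda(|M_x|+1)/2\}.$$

There are at most $p^j$ covariate sets of size $j$. If $\lambda\ge C\log\Pi$ with $C$ sufficiently large, inequality (9) gives

$$E_0\exp(Z^*/4)\le\sum_{j\ge0}2^{-(j+1)}=1,$$

so $E_0Z^*\le0$. By inequality (10),

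$$H(\hat P)\le Z(\hat M_x)-l(\hat P)\le Z^*+\lambda(|M_0|+1)/2.$$

Taking expectations completes the proof. ∎

*Proof of proposition 1.* (a) Choose $h\in\mathcal N_k$. Apply lemma 1 to the two functions that equal 1 at a site $s$, equal $\pm1$ at $s+h$ and vanish elsewhere. Positive definiteness gives $|\theta_k^0|<1$. Since $P$ omits order $k$, the two values of $\mu$ have ratio $(1+\theta_k^0)/(1-\theta_k^0)$. One of them therefore satisfies $|\log\mu|\ge|\theta_k^0|$, and so $\psi(\mu)\ge c(\theta_k^0)^2$. The number of translates is at least $cm^d$.

(b) We may assume that $H\le m^d$. Both symbols are in $\mathcal F_+$ and $H$ is symmetric in the two laws, so lemma 3 applies with their roles exchanged. This gives $\|B^{-1}\|\le C(1+H)^{2r+1}$, with $C$ depending also on $L/m$. By inequality (7),

$$\delta_j^2\le|\delta|^2\le C(1+H)^{2r+2}.\qquad∎$$

## Appendix D: Proofs of theorems 3 and 4

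Let $Q$ be the adjacency matrix of a path with $m$ sites. Its eigenvalues and orthonormal eigenvectors are

$$\rho_i=2\cos\frac{\pi i}{m+1},\qquad\varphi_i(t)=\Big(\frac2{m+1}\Big)^{1/2}\sin\frac{\pi it}{m+1}.$$

Note that $\rho_{m+1-i}=-\rho_i$ and $\varphi_m(t)=(-1)^{t-1}\varphi_1(t)$. The weight matrices are

$$W_\leftrightarrow=Q\otimes I,\quad W_\updownarrow=I\otimes Q,\quad W_1=W_\leftrightarrow+W_\updownarrow,\quad W_2=Q\otimes Q,\quad W_5=Q_2\otimes Q_2.$$

Here $Q_2=Q^2-2I+e_1e_1'+e_me_m'$ is the adjacency matrix at lag 2.

### D.1. Proof of theorem 3

The argument is a quantitative version of the way in which a Gaussian maximum likelihood estimate can fail to exist (see, for example, Uhler (2012)).

Let $\mathcal K$ be the span of $\varphi_1\otimes\varphi_1$ and $\varphi_m\otimes\varphi_m$. The matrix $T_0=I-(1-\epsilon)W_2/\rho_1^2$ has eigenvalue $\epsilon$ on $\mathcal K$. On $\mathcal K^\perp$ its eigenvalues lie in $[c/n,2]$. Thus $f^0\in\mathcal F_D$, and proposition 1, part (a), gives $\Delta\ge cn$.

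*The true model.* Its precision matrices are $T=a_0I-a_2W_2$ with $|a_2|\rho_1^2<a_0$. They commute with $T_0$, so $l$ is the sum of a term from $\mathcal K$ and a term from $\mathcal K^\perp$.

The term from $\mathcal K$ is at most

$$\tfrac12\sum_{i=1}^2(z_i^2-1-\log z_i^2)=O_p(1),$$

where $z_1$ and $z_2$ are the coordinates of $z$ in $\mathcal K$.

On $\mathcal K^\perp$ we have $\|B\|\le Cna_0$. Since the spectrum of $W_2$ is symmetric, at least $n/2-2$ eigenvalues of $B$ there are at least $a_0/2$. By expressions (5) and (6), $a_0\le C\exp(CH/n)$, where $H$ is computed on $\mathcal K^\perp$. Lemma 4 therefore applies on $\mathcal K^\perp$ with $\nu=2$, $\gamma=0$, $G=Cn$ and $N=cn$. We conclude that

$$2\sup_{M_0}l\le C_1\log n+O_p(1),\tag{11}$$

uniformly in $\epsilon$, for an absolute constant $C_1$. Take $\kappa=\max(24,4C_1+4)$.

*The model with orders 1, 2 and 5.* In the given basis of $\mathcal K$, the compressions of $I$, $W_1$ and $W_5$ are

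$$I,\qquad2\rho_1\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\begin{pmatrix}x_1^2&x_2^2\\x_2^2&x_1^2\end{pmatrix}.$$

Here $x_1=\varphi_1'Q_2\varphi_1$ has modulus at most 2. Because $m$ is odd,

$$x_2=\varphi_1'Q_2\varphi_m=2\varphi_1(1)^2\ge cm^{-3}.$$

Every symmetric matrix of unit norm on $\mathcal K$ is therefore the compression of some $F\in\operatorname{span}(I,W_1,W_5)$ with $\|F\|\le Cn^3$.

Let $R$ be the rank 1 orthogonal projection onto a direction in $\mathcal K$ that is orthogonal to $z$. Choose $F$ with compression $R$, and put $T=T_0+\epsilon^{3/4}F$. Then

$$A=\epsilon^{-1/4}R+E,\qquad\|E\|\le Cn^4\epsilon^{1/4}\le Cn^{-2}.$$

It follows that $B\succeq(1-\|E\|)(I+\epsilon^{-1/4}R)$, so $T$ is positive definite for large $n$. Since $Rz=0$,

$$2l=\log\det B-z'Az\ge\tfrac14\log(1/\epsilon)+n\log(1-\|E\|)-\|E\|\,|z|^2=\tfrac14\kappa\log n+2\lambda_n-o_p(1).$$

This model has two more terms than $M_0$, at a cost of $2\lambda_n$. By inequality (11) and the choice of $\kappa$, it has a strictly smaller value of criterion (3) with probability tending to 1. ∎

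### D.2. Proof of theorem 4

All the matrices in this example are diagonal in the basis $\varphi_i\otimes\varphi_j$. Let $z_{ij}$ be the coordinates of $z$, and let $t_{ij}=1-\rho_i\rho_j/4$ be the eigenvalues of $T_0$. Then $t_{11}=t_{mm}$ is of exact order $1/n$.

*The weights.* Write the maximum likelihood precision matrix as

$$\hat T=a_0I-a_2W_2-b_+(W_\leftrightarrow+W_\updownarrow)-b_-(W_\leftrightarrow-W_\updownarrow),$$

with eigenvalues $\hat t_{ij}$. By corollary 1, the ratios $\hat t_{ij}/t_{ij}$ and their reciprocals are $O_p(1)$ uniformly in $i$ and $j$. Also $\|\hat T-T_0\|_F=O_p(1)$, so $a_0\to1$ and $\hat\theta_2\to\frac14$ in probability. Since $\hat t_{mm}-\hat t_{11}=4\rho_1b_+$, we have $b_+=O_p(1/n)$.

Put $g_{ij}=\rho_i-\rho_j$. The inequality $|x-x'|\le1-xx'$ on $[-1,1]^2$ gives $|g_{ij}|\le2t_{ij}$. The likelihood equation for $b_-$, after pairing $(i,j)$ with $(j,i)$, is

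$$\sum_{i,j}\frac{g_{ij}}{t_{ij}}z_{ij}^2=\sum_{i,j}\frac{g_{ij}}{\hat t_{ij}}=b_-\sum_{i,j}\frac{g_{ij}^2}{\hat t_{ij}\hat t_{ji}}.$$

The last sum is $O_p(n)$. The left-hand side has mean 0, bounded coefficients and variance of exact order $n$, so it is asymptotically normal on the scale $n^{1/2}$. Therefore $1/|b_-|=O_p(n^{1/2})$. Since $\hat\theta_\leftrightarrow=(b_++b_-)/a_0$,

$$1/|\hat\theta_\leftrightarrow|=O_p(n^{1/2}).\tag{12}$$

The same bound holds for $\hat\theta_\updownarrow$.

*The score.* We have $y'W_\leftrightarrow y=\sum_{i,j}\rho_iz_{ij}^2/t_{ij}$. The coefficient of $z_{11}^2$ is of exact order $n$. Conditioning on the other coordinates gives $P_0(|y'W_\leftrightarrow y|\le xn)\le Cx^{1/2}$ for all $x>0$. Thus

$$1/|y'W_\leftrightarrow y|=O_p(1/n).\tag{13}$$

*The penalized estimate.* The penalty at the true parameter is $O_p(\tau_n)$, so the fitted law $\tilde P$ has $l(\tilde P)\ge-O_p(\tau_n)$. Theorem 1 gives $H(\tilde P)=O_p(1+\tau_n)=o_p(n)$. Lemma 1, applied to a function supported at one site, then shows that $\tilde\sigma^2\to1$ in probability.

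Suppose that $\tilde\theta_\leftrightarrow=\tilde\theta_\updownarrow=0$. The symmetry $(\rho_i,\rho_j)\mapsto(-\rho_i,-\rho_j)$ gives

$$\operatorname{tr}\{(I-\tilde\theta_2W_2)^{-1}W_\leftrightarrow\}=0.$$

The derivative of $l$ with respect to $\theta_\leftrightarrow$ is therefore $y'W_\leftrightarrow y/(2\tilde\sigma^2)$. Since $\mathcal F_D$ is open, optimality requires

$$|y'W_\leftrightarrow y|\,|\hat\theta_\leftrightarrow|\le2\tilde\sigma^2\tau_n.$$

By expressions (12) and (13), the reciprocal of the left-hand side is $O_p(n^{-1/2})$. The right-hand side is $o_p(n^{1/2})$. The probability of this event tends to 0. ∎

## References

Baran, S. and Pap, G. (2012) Parameter estimation in a spatial unilateral unit root autoregressive model. *J. Multiv. Anal.*, **107**, 282–305.

Baran, S., Pap, G. and van Zuijlen, M. (2007) Asymptotic inference for unit roots in spatial triangular autoregression. *Acta Appl. Math.*, **96**, 17–42.

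Barron, A. R. and Cover, T. M. (1991) Minimum complexity density estimation. *IEEE Trans. Inform. Theory*, **37**, 1034–1054.

Besag, J. and Kooperberg, C. (1995) On conditional and intrinsic autoregressions. *Biometrika*, **82**, 733–746.

Bhattacharyya, B. B., Richardson, G. D. and Franklin, L. A. (1997) Asymptotic inference for near unit roots in spatial autoregression. *Ann. Statist.*, **25**, 1709–1724.

Birgé, L. (1983) Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Ver. Geb.*, **65**, 181–237.

Chang, C.-H., Huang, H.-C. and Ing, C.-K. (2014) Asymptotic theory of generalized information criterion for geostatistical regression model selection. *Ann. Statist.*, **42**, 2441–2468.

Guyon, X. and Yao, J.-F. (1999) On the underfitting and overfitting sets of models chosen by order selection criteria. *J. Multiv. Anal.*, **70**, 221–249.

Hörmander, L. (1955) On the theory of general partial differential operators. *Acta Math.*, **94**, 161–248.

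Künsch, H. R. (1987) Intrinsic autoregressions and related models on the two-dimensional lattice. *Biometrika*, **74**, 517–524.

Le Cam, L. (1973) Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, **1**, 38–53.

Lindgren, F., Rue, H. and Lindström, J. (2011) An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach (with discussion). *J. R. Statist. Soc.* B, **73**, 423–498.

Mardia, K. V. and Marshall, R. J. (1984) Maximum likelihood estimation of models for residual covariance in spatial regression. *Biometrika*, **71**, 135–146.

Nielsen, B. (2006) Order determination in general vector autoregressions. *IMS Lect. Notes Monogr. Ser.*, **52**, 93–112.

Paulsen, J. (1984) Order determination of multivariate autoregressive time series with unit roots. *J. Time Ser. Anal.*, **5**, 115–127.

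Payne, L. E., Pólya, G. and Weinberger, H. F. (1956) On the ratio of consecutive eigenvalues. *J. Math. and Phys.*, **35**, 289–298.

Pötscher, B. M. (1989) Model selection under nonstationarity: autoregressive models and stochastic linear regression models. *Ann. Statist.*, **17**, 1257–1274.

Tsay, R. S. (1984) Order selection in nonstationary autoregressive models. *Ann. Statist.*, **12**, 1425–1433.

Uhler, C. (2012) Geometry of maximum likelihood estimation in Gaussian graphical models. *Ann. Statist.*, **40**, 238–261.

Verzelen, N. (2010) Adaptive estimation of stationary Gaussian fields. *Ann. Statist.*, **38**, 1363–1402.

Whittle, P. (1954) On stationary processes in the plane. *Biometrika*, **41**, 434–449.

Zhang, T. (2006) From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, **34**, 2180–2210.

Zhu, J., Huang, H.-C. and Reyes, P. E. (2010) On selection of spatial linear models for lattice data. *J. R. Statist. Soc.* B, **72**, 389–402.

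Zou, H. (2006) The adaptive lasso and its oracle properties. *J. Am. Statist. Ass.*, **101**, 1418–1429.
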